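# Maximum Selection and Sorting When the Comparator Knows the Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial comparator is correct on inputs that differ by more than 1 and answers as it pleases otherwise. In this model, finding an input within 2 of the maximum, the best accuracy possible, takes $\Omega(n^{4/3})$ comparisons deterministically and $O(n)$ with randomization. The randomized algorithms hide their coins from the comparator. We ask whether this secrecy is needed.

We show that, up to logarithmic factors, it is not. We give an algorithm with $O(n\log^2 n\,\log(n/\epsilon))$ comparisons such that, for every input, all but an $\epsilon$ fraction of its random seeds give error at most 2 *against every comparator simultaneously*. The best published bound with this guarantee was the deterministic $O(n^{3/2})$. It follows that a deterministic algorithm with near-linearly many comparisons achieves error 2 on randomly ordered inputs. With the same number of comparisons and the same type of guarantee, we also sort with error 5.

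The main tool is a version of the Goldwasser–Sipser set-size protocol, which lets an item certify a large number of losses by playing a small number of matches.

## 1 Introduction

### 1.1 Background and motivation

Ajtai, Feldman, Hassidim and Nelson [AFHN15] studied selection and sorting when close comparisons are decided by an adversary. They proved that every deterministic algorithm with constant error needs $n^{1+\Omega(1)}$ comparisons. Randomization removes this overhead. Acharya, Falahatgar, Jafarpour, Orlitsky and Suresh [AFJOS16] found the maximum with error 2 using $O(n)$ comparisons, and Trevisan [Tre23] sorted with constant error using $O(n\log^2 n)$.

The adversaries of [AFJOS16] are graded by what they see. The non-adaptive one sees nothing of the execution, and the adaptive one sees its past. Neither sees the coins that are still to be used. Yet random choices are often made in advance and in the open. A draw is published before the referees take the field, and an experiment registers its seed so that it can be audited.

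We therefore consider the next adversary in this sequence. First the values are fixed. Then the algorithm's entire random seed is published, and only then is the comparator chosen. We call this adversary *clairvoyant*.

### 1.2 Selection with a public seed

Once its seed is known, an algorithm is deterministic, and one might expect the deterministic lower bound to return. Amplification and a union bound do not prevent this. With $q$ comparisons the algorithm of [AFJOS16] has failure bound $2^{-\Theta(q/n)}$, while the adversary may have $2^{\Theta(q)}$ answer sequences to choose from.

The difficulty is that the comparator decides which items survive each round. If it knows the seed, it also decides what a "random" sample of the survivors will be. Only the values are out of its reach. Our algorithms therefore use the seed only through properties that hold for *all* sets of survivors at once, relative to a few sets determined by the values.

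### 1.3 Organization

Section 2 defines the model, and Section 3 compares our results with earlier ones. Section 4 shows how a public seed breaks the known algorithm, and that error 3 is easy. Section 5 contains the main algorithm. Section 6 applies it to randomly ordered inputs, and Section 7 treats sorting.

## 2 Notations and preliminaries

The items $[n]=\{1,\dots,n\}$ have real values $\mathcal X=(x_1,\dots,x_n)$. Let $x^*$ be the largest value, and fix an item $i^*$ that attains it. A *comparator* $\mathcal C$ for $\mathcal X$ is a tournament on $[n]$ in which $i$ beats $j$ whenever $x_i>x_j+1$. No item beats itself. A *query* reveals one edge, and algorithms remember the answers instead of repeating queries. An item is a *$t$-approximation* if its value is at least $x^*-t$.

**Definition 1.** Let $Y_{\mathcal A}(\mathcal X,\mathcal C,R)$ be the value of the output of algorithm $\mathcal A$ with seed $R$. Its *clairvoyant $t$-approximation error* is
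$$\mathcal E_n^{\mathcal A,\mathrm{clv}}(t)=\sup_{\mathcal X}\ \Pr_R\big(\exists\,\mathcal C:\ Y_{\mathcal A}(\mathcal X,\mathcal C,R)<x^*-t\big).$$

The answers given by an adaptive adversary in any one run extend to a comparator. Hence a clairvoyant guarantee implies the adaptive and non-adaptive guarantees of [AFJOS16].

Call an item *bad* if its value is below $x^*-2$, and let
$$Z=\{i: x_i\ge x^*-1\}.$$
The analysis of maximum selection rests on two immediate facts.

**Observation 1.** Every item that beats $i^*$ is in $Z$.

**Observation 2.** No item that loses to a bad item is in $Z$.

We also use the complete tournament, COMPL, which compares all pairs and orders the items by decreasing number of wins.

**Lemma 2** ([AFHN15, Theorem 3.1]). *In the order produced by COMPL, no item exceeds an earlier item by more than 2. In particular, the first item is within 2 of the largest participant.*

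Throughout, $n\ge3$, $0<\epsilon<1/2$, and
$$\lambda=\lceil 6\ln(3n/\epsilon)\rceil,\qquad\text{so that}\qquad e^{-\lambda}\le \frac{\epsilon}{729\,n^6}.$$
All our query bounds hold for every seed and every comparator. We have not optimized constants.

## 3 Previous and new results

For $t<2$ and odd $n$, every algorithm fails to find a $t$-approximation with probability at least $\frac12-\frac1{2n}$ on some instance [AFJOS16]. So 2 is the accuracy to aim for.

Deterministically, error 2 is equivalent to finding a king in a tournament. The published bounds for that problem are $\Omega(n^{4/3})$ and $O(n^{3/2})$ [SSW03, AFHN15]; see [ILM26] for a recent account. A public seed cannot help to find a king, because a seed that works for all tournaments is a deterministic algorithm. Theorem 9 shows that maximum selection behaves differently.

| problem | setting | error | queries | reference |
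|---|---|---|---|---|
| maximum | deterministic | 2 | $\Omega(n^{4/3})$, $O(n^{3/2})$ | [SSW03, AFHN15] |
| maximum | adaptive | 2 | $O(n\log\frac1\epsilon)$ | [AFJOS16] |
| maximum | **clairvoyant** | **2** | $O(n\log^2n\,\log\frac n\epsilon)$ | **Theorem 9** |
| maximum | **deterministic, random order** | **2** | $O(n\log^2n\,\log\frac n\epsilon)$ | **Corollary 11** |
| sorting | deterministic | fixed integer $t\ge2$ | $\Theta(n^{1+1/2^{t-1}})$ | [AFHN15] |
| sorting | adaptive | 4 | $O(n\log^2n)$ | [Tre23] |
| sorting | **clairvoyant** | **5** | $O(n\log^2n\,\log\frac n\epsilon)$ | **Theorem 14** |

We know of no earlier study of clairvoyant comparators. A related model is the white-box adversary for data streams [ABJ+22], which sees the coins used so far.

Several of our tools are borrowed.

- Certifying that a set is large by exhibiting a member with a small hash value is due to Goldwasser and Sipser [GS86], who used it to make the coins of interactive proofs public. We apply it to tuples of items and make it tolerate errors.
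- We find these tuples by the beam search used in tree source coding [JA71].
- Our sorting algorithm repairs lopsided quick-sort splits, as Trevisan's does [Tre23]. It replaces secret samples by Feige's lightest bin [Fei99] and by a fixed random comparison graph, in the manner of [Pip87, LRT22].

## 4 Simple results

### 4.1 A public seed breaks the known algorithm

Algorithm COMB of [AFJOS16] works in rounds. A round begins with $k=\lfloor 9\log\frac1\epsilon\rfloor$ pivot steps. Each keeps the survivors that beat a random survivor, or only that pivot if there are none. If more than two thirds of the round's items remain, they are paired at random a prescribed number of times. Those that win more than three quarters of their matches are kept.

To run COMB with a public seed, we must say how it reads the seed. We take the usual implementation. Each step gives every item a fresh uniform key in $[0,1]$. The pivot is the survivor with the least key, and pairings match survivors that are consecutive in key order.

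**Example 3.** *For fixed $\epsilon$ and every $t<3$, this implementation has $\mathcal E_n^{\mathrm{COMB},\mathrm{clv}}(t)\to1$.*

Take one 3, $\lceil\sqrt n\rceil$ 2s, $\lceil\sqrt n\rceil$ 0s, and let the other values be 1. With probability $1-o(1)$ the first pivot is a 1. The adversary may then let any set of the other items survive, provided it contains the 3. It chooses the 3, one 2, $2k$ 1s and $2k+1$ 0s, and arranges the following run.

1. The next $2k-1$ pivots are 1s, and each loses to all the other survivors. This completes the pivot steps of rounds 1 and 2. Pairings are triggered in round 2 only.
2. Every pairing is the same. The 2 beats the 3, the last 1 beats a 0, and the other 0s play each other.
3. The last 1 is the first pivot of round 3. It beats the 2 and loses to the remaining 0s.

The output is then a 0. This run prescribes the relative key order of constantly many items in constantly many steps. Given the keys of the 3, that order can be enforced by confining the key vectors of the other chosen items to disjoint boxes of positive volume. With probability $1-o(1)$, each box contains an item of the required value.

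### 4.2 Error 3 is easy

The dichotomy behind the error-3 algorithms of [AFHN15, AFJOS16] is that either $i^*$ survives or a sample hits $Z$. It remains valid with a public seed if all the sampling is done before the first query.

**Lemma 4.** *There is an algorithm with $O(\frac n\epsilon\log\frac1\epsilon)$ queries and clairvoyant 3-approximation error at most $\epsilon$.*

*Proof.* Let $K=\lceil\sqrt{(n/\epsilon)\ln(1/\epsilon)}\rceil$. Throw the items into $K$ random buckets, and also sample $K$ items independently. In each bucket, compare items and discard losers until one remains. Run COMPL on the bucket winners together with the sample. This takes at most $n+2K^2$ queries.

If $|Z|\le\epsilon K$, then with probability at least $1-\epsilon$ no other item of $Z$ shares a bucket with $i^*$, and $i^*$ wins its bucket. Otherwise the sample misses $Z$ with probability at most $e^{-\epsilon K^2/n}\le\epsilon$. Neither event involves the comparator. Outside the relevant event, an item of $Z$ takes part in COMPL, and Lemma 2 applies. ∎

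## 5 Algorithms

We maintain a set $S$ of candidates. Call $S$ *safe* if it is nonempty and it either contains $i^*$ or contains no bad item. The aim is to shrink a safe set of size $m$ by a constant factor using about $n$ queries. We may compare candidates with items that were eliminated earlier.

The idea is to estimate $|Z|$ from both sides. If a candidate $y$ is $i^*$, its losses bound $|Z|$ from below. If some candidate is bad, its wins bound $|Z|$ from above. When the two bounds conflict, $y$ can be dropped.

We create such conflicts within random blocks of items. Ignoring logarithms, a candidate can afford $n/m$ matches against other candidates in its block, and these create a gap of order $n/m$ between the two bounds. The gap exceeds the random fluctuations of $Z$ when the blocks have size $(n/m)^2$. A candidate cannot afford to play a whole block of that size, so it plays only a short *witness*.

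### 5.1 Witnesses for set size

The next lemma assigns a small subset to every set $W$. If this subset lies mostly in a fixed set $F$, then $F$ is nearly as large as $W$. The set $W$ may be chosen with knowledge of the seed, and it need not be close to a subset of $F$.

**Lemma 5.** *Let $\ell\ge1$ be an integer and suppose $\lambda\le n$. There is a random map $W\mapsto \mathrm{wit}(W)\subseteq W$ with $|\mathrm{wit}(W)|\le\ell$ and the following property. For every fixed $F\subseteq[n]$, with probability at least $1-120n^4e^{-\lambda}$, all $W\subseteq[n]$ satisfy*
$$|F|\ \ge\ |W|-\big(|\mathrm{wit}(W)\setminus F|+1\big)\cdot\max\Big\{1,\frac{\lambda|W|}{\ell}\Big\}.\tag{1}$$
*The map can be evaluated in time polynomial in $n$ from a seed of polynomial length.*

*Proof.* If $|W|\le\ell$, set $\mathrm{wit}(W)=W$, and (1) is immediate. From now on $\ell<w=|W|\le n$.

*Construction.* Let $M=8n^3$, and let $q$ be the least power of two with $q\ge n^2$. A *path of length $t$* is a sequence $(r,z_1,\dots,z_t)$, where $r\in[M]$ and the $z_i$ are distinct items. Give every path of length $1,\dots,\ell$ an independent uniform label in $[q]$.

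Let $B_0$ consist of the $M$ paths of length 0. The paths in $B_t$ have $M(w-t)$ extensions by one item of $W$. Let $B_{t+1}$ consist of the $M$ extensions with the least labels, with ties broken lexicographically. Define $\mathrm{wit}(W)$ as the set of items on the first path of $B_\ell$.

Call a path of length $t+1$ *$w$-low* if its label is at most $\lceil q(1+1/\ell)/(w-t)\rceil$. Since $w-t\ge2$ and $q\ge\ell(w-t)$, the probability of this lies between $\frac{1+1/\ell}{w-t}$ and $\frac{1+2/\ell}{w-t}$. Call a path of length $\ell$ *$w$-open* if its prefixes of lengths $1,\dots,\ell$ are all $w$-low. This has probability at most $e^2/(w)_\ell$, where $(w)_\ell=w(w-1)\cdots(w-\ell+1)$.

*Every witness comes from an open path.* Fix $W$ and $t$. Given $B_t$, the number of $w$-low extensions is binomial with mean at least $M(1+1/\ell)$. By the Chernoff bound, it is less than $M$ with probability at most $e^{-M/(4\ell^2)}\le e^{-2n}$. Take a union bound over $W$ and $t$. Except with probability $n2^ne^{-2n}\le ne^{-\lambda}$, for every $W$ all the paths of $B_\ell$ are $|W|$-open.

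*No open path is misleading.* Let $f=|F|$. Consider $w$ and $0\le j\le\ell$ such that
$$w-f>(j+1)\lambda w/\ell.\tag{2}$$
At most $M\binom\ell j n^j(f)_{\ell-j}\le Mn^{2j}(f)_{\ell-j}$ paths of length $\ell$ have exactly $j$ items outside $F$. Since $f<w$,
$$\frac{(f)_{\ell-j}}{(w)_\ell}\le\Big(\frac fw\Big)^{\ell-j}\le e^{\,j-\ell(w-f)/w}\le e^{\,j-(j+1)\lambda}.$$
So the expected number of these paths that are $w$-open is at most
$$e^2Me^{-\lambda}\,(en^2e^{-\lambda})^j\le e^2Me^{-\lambda}2^{-j}.$$
The sum over all $w$ and $j$ satisfying (2) is at most $16e^2n^4e^{-\lambda}$. Outside the two exceptional events, whose total probability is at most $120n^4e^{-\lambda}$, no $W$ violates (1).

Finally, one evaluation of the map reads at most $\ell Mn\le8n^5$ labels. Both estimates therefore hold when the labels are only $8n^5$-wise independent. A random polynomial over a binary field supplies such labels. ∎

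### 5.2 The seed

For each $m\in[n]$ define
$$d=\Big\lceil\frac{288\lambda n}{m}\Big\rceil,\qquad g=24d,\qquad K=\Big\lfloor\frac m{2g}\Big\rfloor,\qquad \rho=\frac d{\ln n},\qquad \ell=\Big\lceil\frac{192\lambda n\ln n}{m}\Big\rceil .$$
Call $m$ *large* if $m\ge2g$. In that case $\lambda\le d\le n$, and $b=n/K$ satisfies $d\le b\le 96dn/m$. Consequently
$$1\le\rho\le d,\qquad \frac{d^2}{3b}\ge\lambda,\qquad\frac{2b\lambda}{\ell}\le\rho.\tag{3}$$

For each large $m$, the seed contains two independent objects. One is a partition of $[n]$ into $K$ *blocks*, in which each item picks its block uniformly and independently. The other is a map $\mathrm{wit}$ from Lemma 5 with parameter $\ell$.

The seed is *good for $Z$* if the following hold for every large $m$ and every block $I$.

- **(G1)** $\big||Z\cap I|-|Z|/K\big|\le d$.
- **(G2)** For both $F=Z\cap I$ and $F=I\setminus Z$, and for every $W\subseteq I$,
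$$|F|\ge|W|-\rho\,\big(|\mathrm{wit}(W)\setminus F|+1\big).$$

**Lemma 6.** *For every $Z$, the seed is good with probability at least $1-\epsilon$.*

*Proof.* Fix $m$ and a block $I$. Both $|I|$ and $|Z\cap I|$ are binomial with mean at most $b$. By Bernstein's inequality and (3), a deviation of more than $d$ in a given direction has probability at most $e^{-d^2/(3b)}\le e^{-\lambda}$. So (G1) and $|I|\le2b$ hold except with probability $3e^{-\lambda}$.

Condition on the partition and apply Lemma 5 to the two sets $F$. When $|I|\le 2b$, inequalities (1) and (3) give (G2). There are at most $n^2$ pairs $(m,I)$, so the total failure probability is at most $243n^6e^{-\lambda}\le\epsilon$. ∎

The rest of the analysis is deterministic and holds for every comparator.

### 5.3 Shrinking a safe set

The first subroutine processes a group of $g$ candidates from one block.

> **TEST** – Subroutine for REDUCE
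>
> **input:** a block $I$ and a group $G\subseteq I$ of size $g$
>
> 1. Compare all pairs in $G$. Let $N(y)$ be the set of members of $G$ that beat $y$.
> 2. Set $W\leftarrow I\setminus G$.
> 3. For each $y\in G$ with $|N(y)|\ge6d$, in turn, *test* $y$:
>    - let $V=W\cup N(y)$, and compare $y$ with every item of $\mathrm{wit}(V)$;
>    - let $J$ be the set of these items that $y$ beats;
>    - set $\mathrm{low}(y)=|V|-\rho(|J|+1)$ and $W\leftarrow W\setminus J$.
> 4. Let $U_G$ be the set of items that lost to a member of $G$ in steps 1–3, and set $\mathrm{up}(G)=|I|-|U_G|$.
>
> **output:** the numbers $\mathrm{low}(y)$, the set $U_G$, and $\mathrm{up}(G)$

For a set $L$ of items, let $S[L]$ be the set of members of $S$ that beat every item of $L$.

> **REDUCE** – One round of elimination
>
> **input:** a set $S$ of large size $m$
>
> 1. For each block $I$, split $S\cap I$ into groups of size $g$, with fewer than $g$ items left over. Run TEST on every group.
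> 2. Let $G_0$ be a group that minimizes $\mathrm{up}(G)$, and let $L=\mathrm{wit}(U_{G_0})$.
> 3. Compare every item of $S$ with every other item of $L$. Let $y_0\in S$ beat the most items of $L$, and let $L_0\subseteq L$ be the items it beats.
> 4. If $L_0\ne L$, pick $z\in L\setminus L_0$, output the smaller of $S[L_0]$ and $S[\{z\}]$, and stop.
> 5. Let $D$ be the set of tested items $y$ with $\mathrm{low}(y)>\mathrm{up}(G_0)+\rho+2d$.
>
> **output:** $S[L]\setminus D$ if this is nonempty, and otherwise $\{y_0\}$

The adversary can lower $\mathrm{low}(y)$ by letting $y$ beat part of its witness. However, each such win also lowers $\mathrm{up}(G)$. The next lemma shows that this can protect only a small part of each group.

**Lemma 7.** *For every seed, REDUCE makes $O(\lambda n\log n)$ queries and outputs a nonempty set of size at most $4m/5$.*

*Proof.* The number of queries is at most $mg/2+2m\ell=O(\lambda n\log n)$. At most $Kg\le m/2$ items are left over in step 1, so the groups cover at least $m/2$ items.

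Suppose the algorithm stops in step 4. The set $S[L_0]$ contains $y_0$. The set $S[\{z\}]$ is nonempty because $z\in U_{G_0}$. The two sets are disjoint by the choice of $y_0$, so the smaller has size at most $m/2$.

Otherwise, fix a group $G$. If $r\ge1$ of its members are untested, counting the matches among them gives $\binom r2\le r(6d-1)$. So $r<12d$, and at least $12d$ members are tested.

Let $W_y$ be the set $W$ just before $y$ is tested, and let $W_{\rm end}$ be its final value. Every item removed from $W$ is in $U_G$, and so are all but at most one of the members of $G$. Hence
$$\mathrm{up}(G_0)\le\mathrm{up}(G)\le|W_{\rm end}|+1.$$
Suppose $y$ is tested and $y\notin D$. Then its set $J$ satisfies
$$|W_y|+6d-\rho(|J|+1)\ \le\ \mathrm{low}(y)\ \le\ |W_{\rm end}|+1+\rho+2d.$$
Since $\rho\le d$ and $d\ge1$, this gives
$$\rho|J|\ \ge\ |W_y|-|W_{\rm end}|+1.$$
Also $J\subseteq W_y$, because $y$ loses to all of $N(y)$. So testing $y$ multiplies the quantity
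$$\Phi=|W|-|W_{\rm end}|+1$$
by at most $1-1/\rho$. This quantity never increases, starts at no more than $n$, and ends at 1. Therefore at most $\rho\ln n=d$ tested members of $G$ lie outside $D$.

Thus $D$ contains at least $11d$ of the $24d$ members of each group, and $|D|\ge\frac{11}{24}\cdot\frac m2>\frac m5$. ∎

**Lemma 8.** *If the seed is good and $S$ is safe, then the output of REDUCE is safe.*

*Proof.* First, every nonempty set of the form $S[L']$ is safe. Indeed, suppose it contains a bad item. Then $i^*\in S$, since $S$ is safe, and $L'\cap Z=\emptyset$ by Observation 2. By Observation 1, $i^*$ beats all of $L'$, so $i^*\in S[L']$. This settles step 4.

Now suppose step 5 is reached, so that $y_0\in S[L]$. If $S[L]$ has no bad item, then neither does the output. Otherwise $i^*\in S[L]$ and $L\cap Z=\emptyset$, and it suffices to prove that $i^*\notin D$.

Let $I_0$ be the block of $G_0$. The witness $L$ lies inside $I_0\setminus Z$, so (G2) gives $|I_0\setminus Z|\ge|U_{G_0}|-\rho$. Equivalently,
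$$|Z\cap I_0|\le\mathrm{up}(G_0)+\rho.$$

If $i^*$ is not tested, then $i^*\notin D$. Suppose it is tested in block $I$, with sets $V$ and $J$. Every item of $\mathrm{wit}(V)\setminus J$ beats $i^*$ and therefore lies in $Z\cap I$. By (G2) and then (G1),
$$\mathrm{low}(i^*)\le|Z\cap I|\le|Z\cap I_0|+2d\le\mathrm{up}(G_0)+\rho+2d.$$
Hence $i^*\notin D$. ∎

### 5.4 Public-seed selection

> **PUB-SELECT** – Maximum selection with a public seed
>
> **input:** the items $[n]$ and $\epsilon$
>
> 1. Set $S\leftarrow[n]$.
> 2. While $|S|$ is large, set $S\leftarrow\mathrm{REDUCE}(S)$.
>
> **output:** the first item of $\mathrm{COMPL}(S)$

**Theorem 9.** *PUB-SELECT runs in polynomial time, makes $O(n\log^2n\,\log(n/\epsilon))$ queries, and satisfies*
$$\mathcal E_n^{\text{PUB-SELECT},\mathrm{clv}}(2)\le\epsilon.$$

*Proof.* By Lemma 7 there are $O(\log n)$ rounds, each with $O(\lambda n\log n)$ queries. When the loop ends, $m=|S|$ satisfies $m<48d\le48\cdot289\,\lambda n/m$. So COMPL makes $O(\lambda n)$ queries. The running time follows from Lemma 5.

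Suppose the seed is good for $Z$, and consider any comparator. The set $[n]$ is safe, so by Lemma 8 the final set $S$ is safe. If it contains $i^*$, the output is a 2-approximation by Lemma 2. Otherwise all of its items are 2-approximations. Lemma 6 completes the proof. ∎

We do not know whether a public seed has any cost at all.

**Open Question 10.** For constant $\epsilon$, do $O(n)$ queries suffice for error 2 against the clairvoyant adversary?

## 6 Application to randomly ordered inputs

The $\Omega(n^{4/3})$ lower bound lets the adversary choose both the positions of the values and the comparator. Control of the positions turns out to be essential.

**Corollary 11.** *For every $n$ and $\epsilon$ there is a deterministic algorithm with $O(n\log^2n\,\log(n/\epsilon))$ queries and the following property. For every multiset of $n$ values, on all but an $\epsilon$ fraction of its orderings, the algorithm outputs a 2-approximation against every comparator.*

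*Proof.* Use PUB-SELECT with $\epsilon/n$ in place of $\epsilon$. Let $p_k(R)$ be the fraction of $k$-element sets $Z$ for which the seed $R$ is not good. By Lemma 6, $\mathbb E_R\sum_{k=1}^np_k(R)\le\epsilon$. Fix a seed for which the sum is at most $\epsilon$.

Under a uniformly random ordering of any multiset, $Z$ is a uniformly random set of some fixed size $k$. The fixed seed is therefore good for $Z$ with probability at least $1-\epsilon$. ∎

## 7 Noisy sorting

### 7.1 Problem statement

An ordering has *error at most $t$* if no item exceeds an earlier item by more than $t$. As before, we want most seeds to achieve this against every comparator.

Quick-sort has error 2, but the adversary can make every split lopsided. We will choose a pivot $z$ together with two large sets. Items of the set $\mathrm{Lo}$ are not much above $z$, and items of the set $\mathrm{Hi}$ are not much below it. If most items beat $z$, then the members of $\mathrm{Lo}$ that do so are close to $z$ and can be placed next to it. The opposite case uses $\mathrm{Hi}$.

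### 7.2 Windows and the seed

A *window* is a set $F=\{i:x_i\in J\}$, where $J$ is an interval of the form $(a,a+1]$ or $[a,a+1)$. Let $F^-$ and $F^+$ be the sets of items with values below and above $J$. Every item of $F^+$ beats every item of $F^-$. At most $n^2$ distinct sets occur as nonempty windows.

Let $\gamma=10^{-6}$ and $h=\lceil\log_2n\rceil$. In this section, the parameters for a size $m$ are
$$k=\lceil m/4\rceil,\qquad u=\frac{\gamma k}h,\qquad p=\frac{2\lambda}{\gamma u},\qquad K=\lfloor u/\lambda\rfloor.$$
Now call $m$ *large* if $u\ge2\lambda/\gamma$, so that $p\le1$. Sizes that are not large are $O(\lambda\log n)$. A window is *light* if $|F|\le u$, and *heavy* otherwise.

For each large $m$, the seed assigns the items independently and uniformly to $K$ *bins*. It also contains a random graph $H$ on $[n]$ with edge probability $p$. Let $e(X,Y)$ count the ordered pairs in $X\times Y$ that are adjacent in $H$.

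**Lemma 12.** *With probability at least $1-\epsilon$, the following hold for every large $m$.*

- **(S1)** *Every heavy window meets every bin.*
- **(S2)** *Every item has at most $2pu$ neighbors in every light window.*
- **(S3)** *For all $s\in[n]$ and all $X,Y$ of size at most $s$, we have $\big|e(X,Y)-p|X||Y|\big|\le ps(\gamma s+u)$.*

*Proof.* Fix $m$. Property (S1) fails with probability at most $n^2Ke^{-u/K}\le n^3e^{-\lambda}$. By the Chernoff bound, (S2) fails with probability at most $n^3e^{-pu/3}\le n^3e^{-\lambda}$.

The variable $e(X,Y)$ is a sum of independent terms in $[0,2]$. Its variance is at most $2ps^2$, and its mean is within $s$ of $p|X||Y|$. By Bernstein's inequality, except with probability $2e^{-\lambda s}$,
$$\big|e(X,Y)-p|X||Y|\big|\le2\sqrt{p\lambda s^3}+\tfrac43\lambda s+s\le\gamma ps^2+\frac{2\lambda s}\gamma=ps(\gamma s+u).$$
There are at most $(n+1)^{2s}$ pairs $X,Y$. Summing over $s$, (S3) fails with probability at most $4(n+1)^2e^{-\lambda}$. A union bound over $m$ finishes the proof. ∎

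### 7.3 Choosing a pivot across light windows

In this subsection, wins and losses are counted only along edges of $H$.

To *trim a set from the top*, perform the following step for $i=0,\dots,h-1$: delete the
$$r_i=\Big\lceil 5\cdot2^{-i}\frac k{200}+10u\Big\rceil$$
items that have the fewest losses within the current set. *Trimming from the bottom* uses wins instead of losses. Either operation deletes at most $k/20+11uh\le k/10$ items.

> **SPLIT** – Subroutine for PUB-SORT
>
> **input:** a set $T$ of $k$ items
>
> 1. Query all the edges of $H$ inside $T$. If there are more than $pk^2$, abort the sort instead.
> 2. Order $T$ by increasing number of wins. Cut it into consecutive parts $T_1,T_2,T_3$, each of size at least $\lfloor k/3\rfloor$.
> 3. Let $\mathrm{Lo}$ be $T_1$ trimmed from the top, and let $\mathrm{Hi}$ be $T_3$ trimmed from the bottom.
> 4. Apply the two trimmings separately to $T_2$, and let $z$ be an item that survives both.
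>
> **output:** $z,\mathrm{Lo},\mathrm{Hi}$

Since $k\ge30$ for large $m$, the item $z$ exists, and both sets have size at least $k/5$. Under (S3), SPLIT does not abort.

**Lemma 13.** *Assume (S2) and (S3), and let $F$ be a light window. If $z\in F^-$, then $\mathrm{Lo}\cap F^+=\emptyset$. If $z\in F^+$, then $\mathrm{Hi}\cap F^-=\emptyset$.*

*Proof.* *The order by wins is nearly correct.* We claim that for $i<j$, the sets $T_i\cap F^+$ and $T_j\cap F^-$ cannot both have more than $k/200$ items. Otherwise, choose subsets $X$ and $Y$ of them, respectively, with a common size $t>k/200$.

Let $T^-=T\cap F^-$. The items of $X$ have at least $e(X,T^-)+e(X,X)/2$ wins in total. By (S2), the items of $Y$ have at most $e(Y,T^-)+2put$. The first total is at most the second, because $i<j$. Applying (S3) with $s=k$ to the three edge counts gives
$$t^2\le5k(\gamma k+u)+4ut\le14\gamma k^2<(k/200)^2,$$
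a contradiction.

*Trimming removes the exceptions.* We claim that if some $T_j$ has at most $k/200$ items of $F^+$, then trimming it from the top deletes them all.

Let $O$ be the set of these items that are present before step $i$. Assume inductively that $o=|O|\le2^{-i}k/200$, and suppose $o\ge1$. Then $r=r_i\ge5o+10u$.

By (S3), the $r$ items deleted in this step span at least $pr((1-\gamma)r-u)/2$ edges. So one of them has at least $p((1-\gamma)r-u)/2$ losses, and hence so does every survivor of the step. An item of $O$ loses only to items of $O\cup F$. By (S2), each survivor in $O$ therefore has at least
$$\frac{p\big((1-\gamma)r-5u\big)}2\ \ge\ 2p\big((1+\gamma)o+u\big)$$
losses to $O$. But (S3) gives $e(O,O)\le po((1+\gamma)o+u)$. So at most $o/2$ items of $O$ survive the step, and after $h$ steps none remain. The same argument applies to $F^-$ and trimming from the bottom.

*Conclusion.* If $z\in F^-$, the second claim shows that $|T_2\cap F^-|>k/200$. The first claim then gives $|T_1\cap F^+|\le k/200$, and the second gives $\mathrm{Lo}\cap F^+=\emptyset$. The case $z\in F^+$ follows in the same way, using $T_2$ and $T_3$. ∎

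### 7.4 Public-seed sorting

Heavy windows are detected by sampling. A recursive call receives the set $S$ that it must sort, together with a *pool* $P\supseteq S$. The pool consists of all the items that the ancestor pivots route to this call, including items that have already been placed. The first call has $P=S=[n]$.

> **PUB-SORT** – Sorting with a public seed
>
> **input:** $S\subseteq P$, with $m=|S|$
>
> 1. If $m$ is not large, output $\mathrm{COMPL}(S)$ and stop.
> 2. Let $L$ be a smallest intersection of $P$ with a bin. For each $y\in S$, compute its *score* $\sigma(y)$, the number of items of $L$ that it beats.
> 3. If some $k$ items of $S$ have equal scores, run SPLIT on them to obtain $z,\mathrm{Lo},\mathrm{Hi}$. Otherwise let $z\in S$ have median score, and let $\mathrm{Lo}$ and $\mathrm{Hi}$ be the items of $S$ with strictly smaller and strictly larger scores.
> 4. Compare $z$ with the rest of $P$. Let $P^+$ be the items that beat $z$, let $P^-$ be those that lose to it, and let $S^\pm=S\cap P^\pm$.
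> 5. If $|S^+|\ge|S^-|$, let $C=\mathrm{Lo}\cap S^+$. Otherwise let $C=\mathrm{Hi}\cap S^-$.
>
> **output:** PUB-SORT$(S^+\setminus C,\,P^+)$, then $C\cup\{z\}$ in any order, then PUB-SORT$(S^-\setminus C,\,P^-)$

**Theorem 14.** *PUB-SORT makes $O(n\log^2n\,\log(n/\epsilon))$ queries. For every input, with probability at least $1-\epsilon$ over the seed, its output has error at most 5 against every comparator.*

*Proof.* *Queries.* In both cases of step 3, $\mathrm{Lo}$ and $\mathrm{Hi}$ have at least $m/20$ items each. The recursive call on the larger side avoids one of these two sets entirely, and the other call has at most $m/2$ items. So the recursion has depth $O(\log n)$.

In one call, step 2 makes at most $m|P|/K=O(|P|\lambda\log n)$ queries. Steps 1 and 3 make $O(m\lambda\log n)$, and step 4 makes fewer than $|P|$. The pools at any one depth are disjoint, so the total is $O(\lambda n\log^2n)$.

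*Error.* Assume (S1)–(S3), and fix any comparator. We use induction over the recursion, with Lemma 2 as the base case.

Consider a call with pool $P$. Let $\alpha$ be the largest value of an ancestor pivot that the items of $P$ beat. Let $\beta$ be the smallest value of an ancestor pivot that they lose to. If there is no such pivot, take $\alpha=-\infty$ or $\beta=\infty$, respectively. Then
$$\{i:\alpha+1<x_i<\beta-1\}\ \subseteq\ P\ \subseteq\ \{i:\alpha-1\le x_i\le\beta+1\}.\tag{4}$$

Suppose $|S^+|\ge|S^-|$, and let $a=\max\{x_z,\alpha\}$. We claim that
$$x_y\le a+4\qquad\text{for all }y\in\mathrm{Lo}.\tag{5}$$
Suppose instead that $y\in\mathrm{Lo}$ has $x_y>a+4$. Since $x_y>x_z+2$, the item $y$ beats every item that $z$ beats, and so $\sigma(y)\ge\sigma(z)$. Hence step 3 used SPLIT, and $\sigma(y)=\sigma(z)$.

Let $F$ be the window of the interval $(a+1,a+2]$. Then $z\in F^-$ and $y\in F^+$, so $F$ is heavy by Lemma 13. The second inclusion in (4) gives $\beta\ge x_y-1>a+3$, and the first inclusion then gives $F\subseteq P$. By (S1), $L$ contains an item of $F$. This item beats $z$ and loses to $y$, so $\sigma(y)>\sigma(z)$. This contradiction proves (5).

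The output has three parts. Every item in the first or middle part is $z$ or beats $z$, so by (4) its value is at least $a-1$. Every item in the middle or last part has value at most $a+4$, because it is in $\mathrm{Lo}$, is $z$, or loses to $z$.

Now take any two items. If both lie in the first part, or both lie in the last, induction applies. Otherwise the earlier has value at least $a-1$, and the later has value at most $a+4$.

The case $|S^+|<|S^-|$ is symmetric. With $a=\min\{x_z,\beta\}$, the window of $[a-2,a-1)$ shows that every item of $\mathrm{Hi}$ has value at least $a-4$. Lemma 12 completes the proof. ∎

Unlike the constant 2 in Theorem 9, the constant 5 is not known to be optimal.

**Open Question 15.** What is the least sorting error achievable against the clairvoyant adversary with $n\log^{O(1)}n$ queries?

## References

- [ABJ+22] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff and S. Zhou. The white-box adversarial data stream model. PODS, 2022.
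- [AFHN15] M. Ajtai, V. Feldman, A. Hassidim and J. Nelson. Sorting and selection with imprecise comparisons. arXiv:1501.02911, 2015.
- [AFJOS16] J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky and A. T. Suresh. Maximum selection and sorting with adversarial comparators and an application to density estimation. arXiv:1606.02786, 2016. Journal version in JMLR 19, 2018.
- [Fei99] U. Feige. Noncryptographic selection protocols. FOCS, 1999.
- [GS86] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. STOC, 1986.
- [ILM26] Z. Ismaili Alaoui, O. Lachish and N. S. Mande. A king for almost everyone. arXiv:2611.03838, 2026.
- [JA71] F. Jelinek and J. B. Anderson. Instrumentable tree encoding of information sources. IEEE Transactions on Information Theory 17, 1971.
- [LRT22] O. Lachish, F. Reidl and C. Trehan. When you come at the king you best not miss. FSTTCS, 2022. arXiv:2209.12082.
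- [Pip87] N. Pippenger. Sorting and selecting in rounds. SIAM Journal on Computing 16, 1987.
- [SSW03] J. Shen, L. Sheng and J. Wu. Searching for sorted sequences of kings in tournaments. SIAM Journal on Computing 32, 2003.
- [Tre23] C. Trevisan. Sorting and selection in rounds with adversarial comparisons. arXiv:2310.09483, 2023.
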